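\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{myDefn}{Definition}[section]
\newtheorem{myProp}[myDefn]{Proposition}
\newtheorem{myLem}[myDefn]{Lemma}
\newtheorem{myCor}[myDefn]{Corollary}
\newtheorem{myTheorem}[myDefn]{Theorem}
\def\R{\mathbb{R}}
\def\HH{\mathrm{H}}
\def\LL{\mathrm{L}}
\def\A{\mathrm{A}}
\def\e{\mathrm{e}}
\def\be{\mathbf{e}}
\def\one{\mathbf{1}}
\def\K{\mathcal{K}}
\def\J{\mathcal{J}}
\def\N{\mathcal{N}}
\def\U{\mathcal{U}}
\def\F{\mathcal{F}}
\def\eps{\varepsilon}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator*{\osc}{osc}

\title{Shape optimization with Signorini conditions on the free boundary: explicit relaxation by a fluid energy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a linearly elastic body in dimension two or three, clamped on a fixed part of its boundary and subject to the Signorini conditions on the rest. Its shape ranges over the connected Lipschitz subsets of given volume of a design region. For every constant stiffness tensor and every $\HH^1$ volume force, we compute the infimum of the energy. It is $-\infty$ if the force is not a gradient, and otherwise it is the hydrostatic energy of a compressible fluid. For an isotropic material and a nonzero force there is no optimal shape, not even a local one in $\LL^1$. When the design region is bounded, Lipschitz and simply connected and the force is smooth and nonzero, we also determine the closure, in the sense of distributions, of the set of all pairs (shape, equilibrium displacement). It is a convex set described by one explicit inequality. This relaxes every cost functional that depends continuously on finitely many smooth averages of the shape and of the displacement.
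\end{abstract}

\textbf{Keywords:} Shape optimization, Signorini unilateral conditions, relaxation, nonexistence of optimal shapes, weak G-closure.

\medskip
\noindent\textbf{AMS Classification:} 49Q10, 49J45, 49J40, 74M15, 74P10.

\section{Introduction}

\paragraph{Motivation.}
Two basic questions about a shape optimization problem are whether an optimal shape exists and, if not, what minimizing sequences converge to. The answers depend on the condition imposed on the free boundary. Dirichlet conditions lead to capacitary measures~\cite{BDM}, and traction-free conditions lead to composite materials~\cite{ALL}.

We answer these questions when the free boundary carries the \emph{Signorini unilateral conditions}. The body then fills a rigid frictionless container, and the container is the unknown. Jacob de Cordemoy~\cite{JDC} studied the minimization of the energy in this model. That paper computes the shape gradient and uses it in a descent method, but it leaves open the existence of a solution and the treatment of other cost functionals.

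\paragraph{Novelties compared with existing literature.}
Work on optimal design in contact mechanics concerns mainly sensitivity analysis and algorithms (see, e.g.,~\cite{CHAU,CKC,JDC,SZ}), and existence in compact classes of graphs~\cite{HN}. For the related slip condition in fluids, limits of uniformly Lipschitz domains are studied in~\cite{BFN}, and a problem with perimeter penalization is relaxed in~\cite{BCGN}. We know of no earlier relaxation result for Signorini conditions without such geometric bounds.

The closest result is that of Milton and Camar-Eddine~\cite{MC}. For periodic mixtures of an elastic phase with void, or with a bonded rigid phase, they show that one sharp energy bound characterizes the attainable pairs of average stress and average strain. We borrow their strategy of attaining the bound by a structure with a single easy mode of deformation (see also~\cite{MCH}). It is also known that parallel rods can remove shear stiffness~\cite{SIG}, and that thin structures can produce nonlocal limits~\cite{CS}. Our structures are not periodic and do not use a homogenized law. They are networks of thin channels, in which the material slides with a large displacement, ending in long tapered coils, in which it is compressed hydrostatically. The resulting relaxed problem depends on the material only through its compressibility.

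\paragraph{Description of the shape optimization problem and methodology.}
Let $d\in\{2,3\}$. Let $\A$ be a constant stiffness tensor, symmetric and positive definite on symmetric matrices, and set
\[
S:=\A^{-1}\mathrm{I},\qquad \beta:=\operatorname{tr}S>0.
\]
For an isotropic material, $S=(\beta/d)\mathrm I$ and $1/\beta=\lambda+2\mu/d$ is the bulk modulus.

Let $\Omega_{\rm ref}$ be a bounded connected Lipschitz open set, and let $\Gamma_{\rm D}\subset\partial\Omega_{\rm ref}$ have positive surface measure. The \emph{design region} is a connected open set $D$ with $\Omega_{\rm ref}\subset D\subset\R^d\setminus\overline{\Gamma_{\rm D}}$. Given $0<m<|D|$, the admissible shapes and densities are
\begin{gather*}
\U:=\{\Omega\subset D \text{ bounded, connected, open, Lipschitz}\mid \Gamma_{\rm D}\subset\partial\Omega,\ |\Omega|=m\},\\
\Theta:=\Big\{\rho\in\LL^\infty(D)\ \Big|\ 0\le\rho\le1,\ \int_D\rho=m\Big\},
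\end{gather*}
and $\Theta$ carries the weak-$*$ topology. We write $\nu$ for the outward normal, $\e(v)$ for the symmetric gradient, and
\[
\K(\Omega):=\{v\in\HH^1(\Omega,\R^d)\mid v\cdot\nu\le0\text{ a.e. on }\partial\Omega,\ v=0\text{ a.e. on }\Gamma_{\rm D}\cap\partial\Omega\}.
\]
For $f\in\HH^1(\R^d,\R^d)$ and $\Omega\in\U$, the solution $u_\Omega$ to the Signorini problem is the unique minimizer in
\[
\J(\Omega):=\min_{v\in\K(\Omega)}\ \frac12\int_\Omega\A\e(v):\e(v)-\int_\Omega f\cdot v .
\]
Our first problem is
\begin{equation}\label{pb}
\operatorname*{minimize}_{\Omega\in\U}\ \J(\Omega).
\end{equation}
If $\overline{\Gamma_{\rm D}}$ does not disconnect $\R^d$, the choice $D=\R^d\setminus\overline{\Gamma_{\rm D}}$, $m=|\Omega_{\rm ref}|$ gives exactly Problem~(1.1) of~\cite{JDC}.

Our lower bounds come from hydrostatic stress fields and are elementary. Their sharpness rests on three observations. First, walls placed along the streamlines of a displacement remove the shear between these streamlines. Second, a channel of section $q/n$ in which the displacement has size $n$ transports a flux $q$ with vanishing volume, and is almost rigid as $n\to\infty$. Third, welding several such channels along a short segment locks the ratios of their fluxes.

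\paragraph{Main theoretical results.}
\begin{enumerate}
\item[(i)] \emph{Optimal energy} (Theorem~\ref{energy}). If $f$ is not a gradient in $D$, then $\inf_\U\J=-\infty$. If $f=\nabla V$ in $D$, then
\[
\inf_{\Omega\in\U}\J(\Omega)=-\frac\beta2\,\sup_{\rho\in\Theta}\int_D\rho\,\big(V-\inf_DV\big)^2\in[-\infty,0].
\]
\item[(ii)] \emph{Nonexistence} (Corollary~\ref{nonex}). If $S$ is positive definite, as it is for isotropic materials, and $f\not\equiv0$ in $D$, then~\eqref{pb} has no solution and no local solution for the distance $|\Omega\triangle\Omega'|$.
\item[(iii)] \emph{All equilibrium states} (Theorem~\ref{closure}). Let $D$ be bounded, Lipschitz and simply connected, and let $f$ be smooth on $\overline D$ and nonzero there. The closure of the pairs $(\one_\Omega,\one_\Omega u_\Omega)$, $\Omega\in\U$, in the sense of distributions is the set of pairs $(\rho,w)$, with $\rho\in\Theta$ and $w$ supported in $\overline D$, such that
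\[
\frac1\beta\int_D\frac{(\dv w)_-^2}{\rho}\le\langle w,f\rangle .
\]
The left-hand side is defined precisely in~\eqref{defF}.
\end{enumerate}
The closure in~(iii) is taken for one load and in a weak topology. It does not cover costs such as $\int_\Omega|u_\Omega-u_{\rm target}|^2$. Displacements are unbounded along our sequences, so these results concern the linear model only.

\paragraph{Organization of the paper.}
Section~\ref{prelim} contains the hydrostatic bound and the auxiliary lemmas. Section~\ref{main} gives the construction and proves the main results. Section~\ref{examples} treats two examples and shows that a uniform cone condition restores existence in a bounded design region. The classical facts that we use are stated in Appendix~\ref{app}.

\section{Preliminaries}\label{prelim}

\subsection{Functional framework and hydrostatic bound}

We choose an orthonormal basis $(\be_1,\dots,\be_d)$ in which $S=\operatorname{diag}(S_1,\dots,S_d)$ with $S_1>0$. We write $a\odot b$ for the symmetric part of $a\otimes b$, and $|E|_\A^2:=\A E:E$. Since $\operatorname{tr}E=\A S:E$ and $|S|_\A^2=\beta$, one has
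\begin{equation}\label{trace}
|\operatorname{tr}E|\le\sqrt\beta\,|E|_\A .
\end{equation}
For a bounded Lipschitz open set $\omega\subset D$ and $g\in\LL^2(\omega,\R^d)$, set
\[
\|v\|_\omega^2:=\int_\omega|\e(v)|_\A^2,\qquad
\N_\omega(g):=\sup\Big\{\int_\omega g\cdot v\ \Big|\ v\in\K(\omega),\ \|v\|_\omega\le1\Big\}\in[0,\infty].
\]
The function $\N_\omega$ is convex. Since $\K(\omega)$ is a cone,
\begin{equation}\label{NJ}
-\frac12\N_\omega(g)^2=\inf_{v\in\K(\omega)}\ \frac12\|v\|_\omega^2-\int_\omega g\cdot v .
\end{equation}
Hence $\N_\omega(g)^2$ is additive over sets with disjoint closures. For $\Omega\in\U$, one has $\J(\Omega)=-\frac12\N_\Omega(f)^2$ and $\|u_\Omega\|_\Omega^2=\int_\Omega f\cdot u_\Omega$.

The next lemma is the complementary energy principle for the stress $-p\mathrm I$.

\begin{myLem}[Hydrostatic bound]\label{hydro}
If $v\in\K(\omega)$ and $0\le p\in\HH^1(\omega)$, then
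\[
\|v\|_\omega^2-2\int_\omega\nabla p\cdot v+\beta\int_\omega p^2\ \ge\ \int_\omega|\e(v)+pS|_\A^2 .
\]
\end{myLem}
\begin{proof}
By the divergence formula, the left-hand side minus the right-hand side equals $-2\int_{\partial\omega}p\,v\cdot\nu\ge0$.
\end{proof}

\subsection{Korn inequalities in thin channels}

\begin{myLem}\label{prism}
Let $\Xi$ be a prism, possibly oblique, whose base is a Lipschitz polygon (a segment if $d=2$). Assume that its two end faces are strictly separated by a hyperplane orthogonal to its axis. For $v\in\HH^1(\Xi,\R^d)$, let $\bar v$ be the projection of the mean of $v$ on the direction of the axis. Then
\[
\|v-\bar v\|_{\HH^1(\Xi)}\le C\big(\|\e(v)\|_{\LL^2(\Xi)}+\|(v\cdot\nu)_+\|_{\LL^2(\partial_{\rm lat}\Xi)}\big),
\]
where $\partial_{\rm lat}\Xi$ is the lateral boundary. The constant is uniform over any family of such prisms obtained from one prism by a compact set of invertible linear maps.
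\end{myLem}
\begin{proof}
Subtracting $\bar v$ does not change the right-hand side. If the inequality fails, Korn's inequality and compactness give a rigid motion $z\ne0$ with $\bar z=0$ and $z\cdot\nu\le0$ on $\partial_{\rm lat}\Xi$. Consider a full cross-section orthogonal to the axis. The component of $z$ in this section is a rigid motion of the section, so it has zero flux through the boundary. It is therefore tangent to every side, and it vanishes. Thus $z$ is parallel to the axis on an open set, so it is an axial translation. This contradicts $\bar z=0$. The same argument applies along a convergent sequence of linear maps.
\end{proof}

From now on $Y:=[-1,1]^{d-1}$, with coordinates $y=(y_2,\dots,y_d)$. For a smooth embedding $X$ of $[s_1,s_2]\times Y$ in $\R^d$, we set
\[
\tau:=\partial_sX/|\partial_sX|,\qquad v^\perp:=v-(v\cdot\tau)\tau,
\]
and we call the curves $X(\cdot,y)$ \emph{streamlines}.

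\begin{myLem}\label{fiber}
There is a constant $C$, depending only on $X$, with the following property. Let $F\subset Y$ be an open cube of sufficiently small side $\eps$, and let $v$ be an $\HH^1$ field on $X((s_1,s_2)\times F)$ with $v\cdot\nu\le0$ on the lateral boundary. Then
\[
\|v^\perp\|_{\LL^2}\le C\eps\big(\|\e(v)\|_{\LL^2}+\|v\|_{\LL^2}\big).
\]
\end{myLem}
\begin{proof}
Choose $L_0$ so large that Lemma~\ref{prism} applies to all the prisms $\nabla X(s,y)\big((0,L_0)\times(0,1)^{d-1}\big)$. Cover $(s_1,s_2)$ by subintervals of length $L_0\eps$, with overlap at most two. After dilation by $1/\eps$, each corresponding piece of the channel is the image of one of these prisms by a map that is $O(\eps)$-close to a translation in $\mathcal C^1$.

Let a tilde denote composition with the resulting parametrization. Then $|\e(\tilde v)|\le\eps|\widetilde{\e(v)}|+C\eps|\nabla\tilde v|$, and $\tilde v\cdot\nu\le C\eps|\tilde v|$ on the lateral boundary. Lemma~\ref{prism} and the trace inequality give
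\[
\|\tilde v-\bar{\tilde v}\|_{\HH^1}\le C\eps\big(\|\widetilde{\e(v)}\|_{\LL^2}+\|\tilde v\|_{\LL^2}+\|\nabla\tilde v\|_{\LL^2}\big).
\]
The last term is absorbed by the left-hand side. On the piece, $\tau$ is $O(\eps)$-close to the direction of the axis. It remains to sum the squares of these estimates.
\end{proof}

\subsection{Completing a set into an admissible shape}

The following lemma allows us to ignore $\Gamma_{\rm D}$ and the exact volume in our constructions.

\begin{myLem}\label{complete}
Let $\omega$ be a bounded Lipschitz open set with $\overline\omega\subset D$ and $|\omega|<m$. There are shapes $\Omega_j\in\U$ containing $\omega$ such that
\[
\liminf_j\N_{\Omega_j}(g)\ge\N_\omega(g),\qquad\forall g\in\LL^2(D,\R^d).
\]
If $\omega$ is connected and $\K(\omega)$ contains no nonzero rigid motion, then $\N_{\Omega_j}(g)\to\N_\omega(g)$.
\end{myLem}
\begin{proof}
In the flow coordinates of a smooth vector field transversal to $\partial\Omega_{\rm ref}$, the set $\Omega_{\rm ref}$ is, near its boundary, the subgraph of a Lipschitz function over a smooth hypersurface. Take a thin layer below this graph, over a small smooth neighborhood of the projection of $\overline{\Gamma_{\rm D}}$. This is a Lipschitz open subset of $D$, at positive distance from $\omega$, whose boundary contains $\Gamma_{\rm D}$.

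To $\omega$ and this layer, add finitely many separate cubes of $D$, so that the total volume exceeds $m$. Since $D$ is connected, the components can be joined by finitely many disjoint smooth arcs in $D$, each leaving a boundary along the vertical direction of a Lipschitz chart. Thicken these arcs into tubes of radius $1/j$. For large $j$ we obtain a connected Lipschitz set $\Omega_j'$ such that $O:=\Omega'_j\setminus\overline\omega$ is Lipschitz. Moreover $\partial\omega\setminus\partial\Omega_j'$ shrinks to a finite set $\Sigma$ as $j\to\infty$.

Fix $j$. In each cell of the grid of mesh $\eps$ that is compactly contained in $O$, remove the concentric closed cube of side $\theta\eps$. Choose $\theta$ so that the remaining set $\Omega_j$ has volume $m$. Then $\Omega_j\in\U$, and $\theta^d\to(|\Omega_j'|-m)/|O|\in(0,1)$ as $\eps\to0$.

A rigid motion whose normal component has constant sign on the boundary of a cube is tangent to all faces, hence zero. By Korn's inequality and scaling, every $v\in\K(\Omega_j)$ therefore has an extension $\tilde v$ into the holes such that, cell by cell,
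\[
\|\nabla\tilde v\|_{\LL^2}+\eps^{-1}\|\tilde v\|_{\LL^2}\le C\|\e(v)\|_{\LL^2}.
\]
The part of $O$ outside the cells has vanishing measure, and $\HH^1(O)\subset\LL^4(O)$. Hence $\|\tilde v\|_{\LL^2(O)}\le C\eps\|v\|_{\Omega_j}+o(1)\|\tilde v\|_{\HH^1(O)}$. By Korn's inequality in $O$, we can fix $\eps$ so that
\begin{equation}\label{frozen}
\|v\|_{\LL^2(\Omega_j\setminus\omega)}\le j^{-1}\|v\|_{\Omega_j},\qquad\forall v\in\K(\Omega_j).
\end{equation}

The constraint $v\cdot\nu\le0$ is preserved under multiplication by nonnegative functions. Replace $v$ by $v\min(1,R/|v|)$ with $R$ large, and then use the cutoffs of Proposition~\ref{facts}(2). This shows that the fields vanishing near $\Sigma$ are dense in $\K(\omega)$. Extended by zero, they belong to $\K(\Omega_j)$ for large $j$, which proves the first assertion.

For the second one, let $v_j\in\K(\Omega_j)$ with $\|v_j\|_{\Omega_j}\le1$. This sequence is bounded in $\HH^1(\omega)$, since otherwise a normalized subsequence would converge to a nonzero rigid motion of $\K(\omega)$. Its weak limit points $v$ belong to $\K(\omega)$ and satisfy $\|v\|_\omega\le1$. With~\eqref{frozen} we get $\limsup_j\N_{\Omega_j}(g)\le\N_\omega(g)$.
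\end{proof}

\section{Main results}\label{main}

In Subsection~\ref{seccirc} we build containers that have essentially one degree of freedom. We apply them to the energy in Subsection~\ref{secenergy}, and to other cost functionals in Subsection~\ref{secstates}.

\subsection{Circuits and their realization}\label{seccirc}

\begin{myDefn}[Circuit]\label{circuit}
Let $\eta,h\in(0,1)$. An $(\eta,h)$-circuit consists of the following data, indexed by $i=1,\dots,M$.
\begin{enumerate}
\item Pairwise disjoint closed cubes $Q_i=b_i+[0,l_i]^d\subset D$ with $l_i\le h$.
\item Fluxes $q_i>0$ and volumes $0<m_i\le(1-\eta)|Q_i|$ with $\sum_im_i<m$.
\item Smooth embedded arcs $\gamma_i\subset D$, from a source $a_i$ to the vertex $b_i$. The arc $\gamma_i$ meets the cubes only at $b_i$, ends with a segment directed by $\be_1$, and contains in its relative interior the oriented arc
\begin{equation}\label{fan}
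s\mapsto b_0+s\be_1+i\,\psi(s)^2\be_2,\qquad|s|\le2s_0 .
\end{equation}
Here $b_0$, $s_0>0$ and $\psi$ do not depend on $i$, and $\psi$ is smooth with zero set $[-s_0,s_0]$. Two distinct arcs meet only along the common segment $|s|\le s_0$.
\end{enumerate}
The stiffness and the work functional of the circuit are
\[
k:=\sum_i\frac{q_i^2}{\beta m_i},\qquad\ell(g):=\sum_iq_i\int_{\gamma_i}g\cdot dx .
\]
\end{myDefn}

\begin{myLem}\label{wiring}
Such arcs exist for any disjoint cubes $Q_i$ and any distinct points $a_i\in D\setminus\bigcup_jQ_j$. Suppose in addition that pairwise disjoint closed flat discs are given in $D\setminus\bigcup_jQ_j$, each containing exactly one source, on its boundary circle. Then the arcs can be chosen to meet the discs only at these sources.
\end{myLem}
\begin{proof}
Start with the following disjoint sets: a small copy of the union of the arcs~\eqref{fan}, the cubes with short final segments attached, and short initial segments at the sources, together with the discs. Connect the free ends one at a time. Each new arc joins two different components, so all components remain contractible. By Proposition~\ref{facts}(3) their complement in $D$ is connected, and the next arc can be drawn.
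\end{proof}

The next proposition is the central step of the paper.

\begin{myProp}[Realization of a circuit]\label{machine}
For each $\eta\in(0,1)$ there is a constant $C_\eta$, depending only on $\eta$, $\A$ and $m$, with the following property. For every $(\eta,h)$-circuit there are bounded connected Lipschitz open sets $\omega_n$, with $\overline{\omega_n}\subset D$, such that:
\begin{enumerate}
\item[(a)] $|\omega_n\cap Q_i|\to m_i$ and $|\omega_n|\to\sum_im_i$.
\item[(b)] For all $V\in\HH^2_{\rm loc}(D)$,
\[
\limsup_n\Big(-\frac12\N_{\omega_n}(\nabla V)^2\Big)\le\frac{1+\eta}2k-\sum_iq_i\big(V(b_i)-V(a_i)\big)+C_\eta\sum_iq_i\osc_{Q_i}V .
\]
\item[(c)] $\K(\omega_n)$ contains no nonzero rigid motion. For all $g\in\mathcal C_c^\infty(\R^d,\R^d)$, every limit point of $\N_{\omega_n}(g)$ lies between
\[
\frac{\ell(g)_+}{\sqrt{(1+\eta)k}}-C_\eta h\|g\|_{\mathcal C^2}\qquad\text{and}\qquad\frac{\ell(g)_+}{\sqrt k}+C_\eta h\|g\|_{\mathcal C^2}.
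\]
\end{enumerate}
\end{myProp}

\begin{proof}
Throughout, $n$ is large. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $n\to\infty$. They may depend on the circuit, whereas the constants $C_\eta$ do not.

\medskip\noindent\emph{Step 1: the profile.}
We choose smooth functions $\hat c\ge0$ and $\hat r_2,\dots,\hat r_d>0$ on $(-\infty,1]$, all equal to $1$ on $(-\infty,0]$, with $\hat c(1)=0$. Setting
\[
\hat a:=\prod_j\hat r_j,\qquad\bar a:=\int_0^1\hat a,\qquad\hat E:=\operatorname{diag}\Big(\hat c',\ \hat c\,\frac{\hat r_2'}{\hat r_2},\dots,\hat c\,\frac{\hat r_d'}{\hat r_d}\Big),
\]
we require that
\begin{equation}\label{profile}
\bar a\int_0^1\hat a\,|\hat E|_\A^2<\frac{1+\eta}\beta .
\end{equation}
To see that this is possible, take $\hat c(\sigma)=1-\sigma$ and $\hat r_j(\sigma)=\max(1-\sigma,\delta)^{S_j/S_1}$ on $[0,1]$. On $(0,1-\delta)$ one has $\hat E=-S/S_1$ and $\hat a=(1-\sigma)^{\beta/S_1-1}$. On $(1-\delta,1)$ one has $\hat E=-\be_1\otimes\be_1$, and the integral of $\hat a$ is $\delta^{\beta/S_1}$. As $\delta\to0$, the left-hand side of~\eqref{profile} thus tends to $(S_1/\beta)^2\beta/S_1^2=1/\beta$. We fix $\delta$ small and regularize these functions in $\HH^1(0,1)$.

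\medskip\noindent\emph{Step 2: the tubes.}
For each $i$, omitting this index from the new symbols, set
\[
r:=\frac12\Big(\frac{q_i}n\Big)^{\frac1{d-1}},\quad L:=\frac{n\,m_i}{q_i\bar a},\quad c(s):=n\,\hat c(s/L),\quad r_j(s):=r\,\hat r_j(s/L).
\]
The numbers $n$, $L$ and $r^{1-d}$ are of the same order. The $i$-th tube is the image of
\[
X(s,y):=\xi(s)+\sum_{j=2}^dr_j(s)\,y_j\,N_j(s),\qquad(s,y)\in[-L',L]\times Y,
\]
where $\xi$ is a unit-speed curve described below, $T:=\xi'$, and $(T,N_2,\dots,N_d)$ is an orthonormal frame. We call the part $s\le0$ the \emph{feed} and the part $s\ge0$ the \emph{coil}.

The frame equals $(\be_1,\dots,\be_d)$ along the common segment. It is parallel, that is $N_j'\in\R T$, with one exception. If $d=3$, we twist it about $\be_1$ inside the final segment of $\gamma_i$, with derivatives bounded independently of $n$, so that it equals $(\be_1,\be_2,\be_3)$ again near $s=0$.

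\emph{The feed.} For $s\le0$, the curve $\xi$ is an $O(r)$ perturbation of $\gamma_i$ in $\mathcal C^\infty$. We translate the portion~\eqref{fan} by $\alpha_i\be_2$ and cut this translation off slightly beyond that portion. Here $\alpha_1=0$ and $\alpha_{i+1}-\alpha_i=r^{(i)}+r^{(i+1)}$, where $r^{(i)}$ is the value of $r$ for the $i$-th tube. Consecutive tubes therefore touch along the common segment.

The interiors of the feeds are disjoint. This needs to be checked only along~\eqref{fan}. For $i<j$ one has
\[
j\psi(s+t)^2-i\psi(s)^2\ge-i(i+1)\big(\psi(s+t)-\psi(s)\big)^2\ge-Ct^2 .
\]
Put $\alpha:=r^{(i)}+r^{(j)}\le\alpha_j-\alpha_i$. The squared distance between the corresponding points of the two central curves is at least $t^2+(\alpha-Ct^2)_+^2$. This is at least $\alpha^2$ as soon as $2C\alpha\le1$.

\emph{The coil.} Take coordinates in which $Q_i=[0,l]^d$, and let $\kappa:=1+\eta/2$. By smoothing a half-circle, fix a symmetric convex planar U-turn of curvature at most $(1+\eta/4)^{-1}$ which smoothly joins two antiparallel half-lines at distance $2\kappa$. For $s\ge0$, the curve $\xi$ starts at the origin and consists of \emph{runs} and \emph{turns}. A run is a segment parallel to $\be_1$ between the hyperplanes $x_1=0$ and $x_1=l$. A turn is a scaled copy of the U-turn.

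If $d=2$, each turn advances in the direction $\be_2$ and is scaled by the value of $r_2$ at its beginning. We call the resulting zigzag a \emph{layer}.

If $d=3$, the curve is a succession of \emph{double layers}. A double layer starts on the $x_3$-axis, at some parameter $s^*$, and has four parts:
\begin{itemize}
\item a horizontal zigzag (a layer), with turns scaled by $r_2(s^*)$, continued until $x_2$ exceeds $l$;
\item a turn in the direction $\be_3$, scaled by $r_3(s^*)$;
\item the mirror image of the first layer in the horizontal midplane of that turn, traversed backwards;
\item a second turn in the direction $\be_3$, scaled by $r_3(s^*)$.
\end{itemize}
In both dimensions we stop at $s=L$.

The $r_j$ vary by a factor $1+O(r)$ over two consecutive runs if $d=2$, and over two consecutive double layers if $d=3$. Since $\kappa>1$, distinct runs of the tube are disjoint. The turns lie outside the slab $0<x_1<l$, are embedded by the curvature bound, and those on the same side have disjoint projections on $\be_1^\perp$. So $X$ is an embedding. Write
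\[
\partial_sX=J\,(T+Z),\qquad J:=1-\sum_jr_jy_j\,T'\cdot N_j,\qquad Z\perp T .
\]
Then $C_\eta^{-1}\le J\le2$ and $\det\nabla X=J\prod_jr_j$. In particular the coil has volume $(2r)^{d-1}L\bar a=m_i$. Its height in the direction $\be_d$ is $\kappa^{d-1}m_i\,l^{1-d}+O(r)$, which is less than $l$ because $\kappa^2(1-\eta)<1$. Hence the coil lies within $O(r)$ of $Q_i$, and the $M$ tubes lie in $D$ and have disjoint interiors. The feeds and the turns have total volume $o(1)$.

\medskip\noindent\emph{Step 3: circulation along a coil.}
Let $\|g\|_{\mathcal C^2}\le1$. We claim that
\begin{equation}\label{circ}
H(s,y):=\int_0^sg(X)\cdot\partial_sX\,ds'\quad\text{satisfies}\quad\sup_{[0,L]\times Y}|H|\le C_\eta h .
\end{equation}
Consider first a subarc of a streamline within one layer. It has at most $C_\eta l/r$ runs. Each turn contributes at most $C_\eta r\|g\|_{\mathcal C^0}$. Two consecutive runs are $C_\eta r$-close in $\mathcal C^1$ and have opposite orientations, so together they contribute at most $C_\eta r\|g\|_{\mathcal C^1}$. The circulation along the subarc is thus at most $C_\eta l\|g\|_{\mathcal C^1}$. This proves~\eqref{circ} if $d=2$, and it controls an incomplete double layer if $d=3$.

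In a complete double layer, replace $r_j(s)$ by $r_j(s^*)$. The streamline has length at most $C_\eta l^2/r$, and it moves by at most the variation $\Delta$ of $(r_2,r_3)$ over this double layer. By Stokes' formula the circulation changes by at most $C_\eta\Delta\,l^2/r$. Since the numbers $\Delta$ add up to at most $C_\eta r$, the total change is at most $C_\eta l^2$.

The parallel frame respects the mirror symmetry. So, after the replacement, the second layer of the streamline is the first one, reversed and translated by some $t\be_3$ with $|t|\le C_\eta r$. Apply the bound for one layer to $g-g(\cdot+t\be_3)$. It shows that the double layer, including its two vertical turns, contributes at most $C_\eta r$. There are at most $C_\eta l/r$ double layers, and~\eqref{circ} follows.

\medskip\noindent\emph{Step 4: a displacement along the streamlines.}
In each tube define
\[
U:=c\,(T+Z)=\frac cJ\,\partial_sX,\qquad\text{so that}\qquad\dv U=\frac{(c\prod_jr_j)'}{J\prod_jr_j}.
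\]
The field $U$ is tangent to the lateral boundary, vanishes at $s=L$, and enters with flux $q_i$ through the initial section. Its divergence vanishes in the feed, has integral $-q_i$, and has $\LL^1$ norm at most $C_\eta q_i$. Functions $V\in\HH^2_{\rm loc}(D)$ are continuous, so the divergence formula gives
\begin{equation}\label{work}
\Big|\int_{i\text{-th tube}}\nabla V\cdot U-q_i\big(V(b_i)-V(a_i)\big)\Big|\le C_\eta q_i\osc_{Q_i}V+o(1).
\end{equation}

The strain of $U$ is large, but only through shear between streamlines. Write $\nabla U=B+G\otimes T$, where $G:=(\nabla U)T$ and $B$ is $c$ times the derivative of $Z$ within the cross-section. Set $\zeta:=|T+Z|\,G^\perp$, which is orthogonal to $\tau$, and
\[
\bar\e:=\e(U)-\zeta\odot\tau=\operatorname{sym}B+\big(G\cdot(T+Z)\big)\,\tau\otimes\tau-G\odot Z .
\]
Thus $|\bar\e|\le|\operatorname{sym}B|+|G\cdot T|+2|G||Z|$. There are four cases.
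\begin{itemize}
\item In the feed, where the frame is parallel, $Z=0$ and $G=nT'/J\perp T$. Hence $\bar\e=0$. Along the common segment one also has $\zeta=0$.
\item In the twisted segment ($d=3$), $B$ is skew-symmetric, $G\perp T$, $G=O(nr)$ and $Z=O(r)$. Hence $\bar\e=O(nr^2)=O(1)$.
\item In a turn, $Z=J^{-1}\sum_jr_j'y_jN_j=O(r/L)$ and $\nabla Z=O(1/L)$. So $B=O(1)$ and $G=cT'/J+O(1)$, with $T'\perp T$ and $T'=O(1/r)$. Hence $\bar\e=O(1)$.
\item In a run, the frame is $(\pm\be_1,\dots,\pm\be_d)$ and $U=cT+\sum_j(cr_j'/r_j)z_jN_j$, where the $z_j=r_jy_j$ are Cartesian coordinates. Hence $\bar\e=(n/L)\hat E(s/L)+O(r/L)$.
\end{itemize}
Only the runs contribute in the limit, and~\eqref{profile} gives
\begin{equation}\label{ebar}
\lim_n\int_{\rm tubes}|\bar\e|_\A^2=\sum_i\frac{q_i^2}{m_i}\ \bar a\int_0^1\hat a|\hat E|_\A^2<(1+\eta)k .
\end{equation}

\medskip\noindent\emph{Step 5: the set $\omega_n$.}
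Let $\varrho:=n^{-1/(d-1)}$. Along the common segment, take the portion $0\le(x-b_0)\cdot\be_1\le\varrho$ of each tube. The interior $\Lambda$ of the union of these portions is the \emph{piston}. It is a fixed right prism dilated by $\varrho$.

Divide $Y$ into cubes of side $\eps$. Replace each of them by the concentric open cube $F$ of side $(1-\delta)\eps$, where $0<\delta\le1/n$. Let $y^F$ be the center of $F$, and let $Y'$ be the union of the cubes $F$. The sets $X((-L',L)\times F)$, for all tubes and all $F$, are the \emph{fibers}, and
\[
\omega_n:=\Lambda\cup\bigcup\text{fibers}.
\]
The fibers have disjoint closures and cross the end faces of the piston orthogonally, away from its edges. So $\omega_n$ is connected and Lipschitz, and (a) holds.

Since $\zeta\perp\tau$, we can write $\zeta=\sum_j\zeta_j\nabla y_j$ with smooth $\zeta_j$. Let $\chi(s)\in[0,1]$ be a smooth cutoff which vanishes at both ends of the tube and equals $1$ outside small neighborhoods of them. Set $U^\eps:=n\be_1$ in $\Lambda$ and
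\[
U^\eps:=U-\chi\sum_j\zeta_j\,(y_j-y_j^F)\,\tau\qquad\text{in the fiber over }F .
\]
The two definitions agree on the overlap. For fixed $n$ and $\chi$, both $U^\eps-U$ and $\e(U^\eps)-\e(U)+\chi\,\zeta\odot\tau$ tend to zero uniformly as $\eps\to0$.

The condition $U^\eps\cdot\nu\le0$ holds on $\partial\omega_n$, except on the part of the end faces of the piston that is not covered by fibers. As $\delta\to0$, this part shrinks to finitely many points if $d=2$, or segments if $d=3$. Multiplying $U^\eps$ by a cutoff from Proposition~\ref{facts}(2), we obtain $U_n\in\K(\omega_n)$. For each $n$ we choose $\chi$, then $\eps$, then this cutoff and $\delta$, so that
\[
\|\one_{\omega_n}U_n-U\|_{\LL^2({\rm tubes})}+\|\one_{\omega_n}\e(U_n)-\bar\e\|_{\LL^2({\rm tubes})}\le1/n .
\]
Step~6 adds a smallness condition on $\eps$ which does not depend on $\delta$. By~\eqref{ebar},
\begin{equation}\label{Un}
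\|U_n\|_{\omega_n}^2\le(1+\eta)k .
\end{equation}
Together with~\eqref{NJ} and~\eqref{work}, this proves (b).

\medskip\noindent\emph{Step 6: the piston controls every displacement.}
Let $v\in\K(\omega_n)$, and set
\[
t=t(v):=\frac1{n|\Lambda|}\int_\Lambda v\cdot\be_1,\qquad R:=|t|+\|v\|_{\omega_n},\qquad\phi:=v\cdot\tau .
\]
The terms $o(1)$ below are uniform in $v$. By Lemma~\ref{prism} and scaling,
\begin{equation}\label{piston}
\|v-nt\,\be_1\|_{\LL^2(\Lambda)}=O(\varrho)\,R .
\end{equation}
In the fibers one has
\begin{equation}\label{stream}
\partial_\tau\phi=\e(v)\tau\cdot\tau+v^\perp\cdot\partial_\tau\tau,
\end{equation}
and $\partial_\tau\tau=0$ in $\Lambda$. Integrating~\eqref{stream} along streamlines from the piston gives
\[
\|v\|_{\LL^2(\omega_n)}\le C_n\big(R+\|v^\perp\|_{\LL^2(\omega_n\setminus\Lambda)}\big).
\]
Lemma~\ref{fiber}, applied on both sides of the piston, gives
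\[
\|v^\perp\|_{\LL^2(\omega_n\setminus\Lambda)}\le C_n\eps\big(R+\|v\|_{\LL^2(\omega_n)}\big).
\]
Here $C_n$ does not depend on $\eps$ or $\delta$. Taking $\eps$ small enough in terms of $n$, we obtain $\|v\|_{\LL^2(\omega_n)}\le2C_nR$ and
\begin{equation}\label{lateral}
\|v^\perp\|_{\LL^2(\omega_n)}=o(1)R,\qquad\|\partial_\tau\phi\|_{\LL^2({\rm fibers})}\le\|\e(v)\|_{\LL^2(\omega_n)}+o(1)R .
\end{equation}

On a streamline, $\sup_{s\le0}|\phi-nt|$ is at most the mean of $|\phi-nt|$ in the piston plus the integral of $|\partial_\tau\phi|$ along the feed. Integrate in $y$ and use the Cauchy--Schwarz inequality with~\eqref{piston} and~\eqref{lateral}. This gives, in each tube,
\begin{equation}\label{lock}
r^{d-1}\int_{Y'}\sup_{s\le0}|\phi(s,y)-nt|\,dy=O\big(|\Lambda|^{1/2}+|{\rm feed}|^{1/2}\big)R=o(1)R .
\end{equation}
Note that $n\,r^{d-1}|Y'|\to q_i$.

On the initial section the constraint reads $\phi\ge0$, so~\eqref{lock} gives $t\ge-o(1)R$. Next, let $\omega_n^i$ be the part of $\omega_n$ in the $i$-th coil. Since $\tau=T$ at $s=0$, the constraint, the divergence formula and~\eqref{trace} give
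\[
q_it-o(1)R\le r^{d-1}\int_{Y'}\phi(0,y)\,dy\le-\int_{\omega_n^i}\dv v\le\sqrt{\beta m_i}\,\|v\|_{\omega_n^i}.
\]
Multiplying by $q_i/(\beta m_i)$ and summing, we get $kt\le\sqrt k\,\|v\|_{\omega_n}+o(1)R$. The two bounds on $t$ show that $R=O(1)\|v\|_{\omega_n}$. In particular $\K(\omega_n)$ contains no nonzero rigid motion. From now on let $\|v\|_{\omega_n}\le1$, so that
\begin{equation}\label{tbound}
-o(1)\le t(v)\le k^{-1/2}+o(1).
\end{equation}

It remains to compute the work of a force $g$ with $\|g\|_{\mathcal C^2}\le1$. By~\eqref{piston} and~\eqref{lateral}, the piston and $v^\perp$ contribute $o(1)$. By~\eqref{lock}, the $i$-th feed contributes $t\,q_i\int_{\gamma_i}g\cdot dx+o(1)$. The $i$-th coil contributes
\[
\int_{\omega_n^i}\phi\,g\cdot\tau=\int_{Y'}\int_0^L(\partial_sH)\,W\phi\,ds\,dy,\qquad W:=\frac{\prod_jr_j}{|T+Z|}.
\]
Since $\partial_s|T+Z|=O(r/L^2)$, one has $\sup_sW+\int_0^L|\partial_sW|\le C_\eta r^{d-1}$. We integrate by parts in $s$ and use~\eqref{circ}. The contribution of the coil is then bounded in absolute value by
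\[
C_\eta h\,r^{d-1}\int_{Y'}\Big(|\phi(0,y)|+\int_0^L|\partial_s\phi|\,ds\Big)dy\le C_\eta h\Big(q_i|t|+\int_{\omega_n^i}|\partial_\tau\phi|\Big)+o(1).
\]
Sum over $i$, using $\sum_iq_i\le\sqrt{\beta km}$, \eqref{lateral} and~\eqref{tbound}. We obtain
\begin{equation}\label{onemode}
\Big|\int_{\omega_n}g\cdot v-t(v)\,\ell(g)\Big|\le C_\eta h+o(1).
\end{equation}
The upper bound in (c) follows from~\eqref{tbound} and~\eqref{onemode}. For the lower bound, take $v=0$ if $\ell(g)\le0$. Otherwise take $v=U_n/\sqrt{(1+\eta)k}$, which is allowed by~\eqref{Un}, and note that $t(U_n)\to1$.
\end{proof}

\subsection{Relaxation of the Signorini energy functional}\label{secenergy}

If $f=\nabla V$ in $D$, we set $P:=V-\inf_DV\in[0,+\infty]$ and
\[
\overline\J(\rho):=-\frac\beta2\int_D\rho\,P^2,\qquad\rho\in\Theta .
\]
If $f$ is not a gradient in $D$, we set $\overline\J:=-\infty$.

\begin{myTheorem}[Relaxed energy]\label{energy}
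Let $f\in\HH^1(\R^d,\R^d)$.
\begin{enumerate}
\item For all $\Omega\in\U$, one has $\J(\Omega)\ge\overline\J(\one_\Omega)$.
\item For all $\rho\in\Theta$, there are $\Omega_n\in\U$ such that $\one_{\Omega_n}\to\rho$ weakly-$*$ and $\limsup_n\J(\Omega_n)\le\overline\J(\rho)$.
\end{enumerate}
Consequently $\inf_\U\J=\inf_\Theta\overline\J$. If $f=\nabla V$ with $V$ bounded in $D$, then $\overline\J$ is the lower semi-continuous envelope of $\J$ on $\Theta$.
\end{myTheorem}

\begin{proof}
The first item is trivial if $\overline\J\equiv-\infty$, and otherwise it is Lemma~\ref{hydro} with $p=P$. If $V$ is bounded, then $\overline\J$ is continuous on $\Theta$, because all densities have the same mass. So only the second item requires a proof. We use diagonal sequences, which is legitimate since $\Theta$ is metrizable.

\smallskip\noindent\emph{Case $f=\nabla V$.} Fix $a\in D$, $R>0$ and $\eta\in(0,1)$, and set
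\[
p:=\min\big(R,(V-V(a))_+\big).
\]
For small $h$, choose finitely many disjoint closed cubes $Q_i\subset D\setminus\{a\}$ of side at most $h$, such that
\[
\int_{Q_i}\rho>0,\qquad\sum_i\int_{Q_i}\rho\ge m-h,\qquad\osc_{Q_i}V\le h .
\]
Set $m_i:=(1-\eta)\int_{Q_i}\rho$ and $q_i:=\beta m_ip(b_i)$. If this flux is zero, replace it by an arbitrarily small positive number. Take distinct sources $a_i$ arbitrarily close to $a$, and arcs from Lemma~\ref{wiring}.

Since $p\,(V-V(a))\ge p^2$, the right-hand side in Proposition~\ref{machine}(b) is at most
\[
-(1-\eta)^2\,\frac\beta2\int_D\rho\,p^2
\]
plus a term that tends to zero with $h$. By Lemma~\ref{complete}, the same bound holds for the energy of a shape $\Omega\in\U$ containing $\omega_n$, with $n$ large. By Proposition~\ref{machine}(a), we can also ensure that $|\int_D(\one_\Omega-\rho)\varphi|\le C(\eta+h)\|\varphi\|_{\mathcal C^1}$ for all $\varphi\in\mathcal C_c^1(\R^d)$. We let $h\to0$, then $\eta\to0$, and finally $R\to\infty$ and $V(a)\downarrow\inf_DV$. Monotone convergence gives the result.

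\smallskip\noindent\emph{Case where $f$ is not a gradient.} It suffices to find Lipschitz sets $\omega'$, compactly contained in $D$, with $|\omega'|$ arbitrarily small and $\N_{\omega'}(f)$ arbitrarily large. Indeed, we can then add separate small cubes approximating $\rho$ and apply Lemma~\ref{complete}.

If $\nabla f$ is not symmetric a.e.\ in $D$, choose a skew-symmetric matrix $E$ and a Lebesgue point $x_0\in D$ of $\nabla f$ at which $E:\nabla f>0$. In the ball $\omega'$ of center $x_0$ and small radius $r$, the rotation $E(x-x_0)$ is admissible and has no strain. Its work is $\frac12\int_{\omega'}(r^2-|x-x_0|^2)\,E:\nabla f>0$. Hence $\N_{\omega'}(f)=\infty$.

Otherwise $f$ has continuous local potentials, and it has a positive period along some smooth embedded loop $\xi$ in $D$. Let $T$ be the unit tangent of $\xi$. Consider the ring of points $\xi(s)+z$ with $z\perp T(s)$ and $|z|<r$. In this ring the field $(1-T'\cdot z)T$ is tangent to the boundary and has strain $O(r)$, so its energy norm is $O(r^{(d+1)/2})=O(r^{d-1})$. The field $T$ is divergence-free, so its work is the period times the area of the cross-section. The work of $(T'\cdot z)T$ is $o(r^{(d+1)/2})$ by the Cauchy--Schwarz inequality.

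Hence $\N_{\rm ring}(f)\ge c_0>0$ for small $r$, with the same $c_0$ for all loops close to $\xi$ in $\mathcal C^3$. The union $\omega'$ of $j$ disjoint thin rings of this kind satisfies $\N_{\omega'}(f)\ge c_0\sqrt j$.
\end{proof}

\begin{myCor}[Nonexistence]\label{nonex}
Assume that $S$ is positive definite and $f\not\equiv0$ in $D$. Then no $\Omega\in\U$ is a local minimizer of $\J$ for the distance $|\Omega\triangle\Omega'|$. In particular, Problem~\eqref{pb} has no solution.
\end{myCor}

\begin{proof}
Let $\Omega$ be a local minimizer. In $\Theta$, weak-$*$ convergence to a characteristic function implies convergence in $\LL^1$. So Theorem~\ref{energy} gives
\begin{equation}\label{loc}
\J(\Omega)\le\overline\J(\one_E)\quad\text{whenever $E\subset D$, $|E|=m$ and $|E\triangle\Omega|$ is small.}
\end{equation}
In particular $f=\nabla P$ with $P$ finite. Taking $E=\Omega$ and using Lemma~\ref{hydro}, we get $\e(u_\Omega)=-PS$. The strain of $z(x):=S^{-1/2}u_\Omega(S^{-1/2}x)$ is therefore a multiple of $\mathrm I$ at almost every point, and the trace of $z$ vanishes on a boundary set of positive measure.

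If $d=2$, then $z$ is holomorphic, and $z=0$ by Proposition~\ref{facts}(4). If $d=3$, then $z$ is a polynomial of the form given in Proposition~\ref{facts}(5). At almost every point of the boundary set, $\nabla z$ has rank at most one and its symmetric part is a multiple of $\mathrm I$, so $\nabla z=0$. Comparing two such points, with difference $x\ne0$, gives $(b\cdot x)\mathrm I+x\otimes b-b\otimes x=0$, and hence $b=0$. Then $\nabla z$ is constant, and again $z=0$.

Thus $\J(\Omega)=0$. Since $f\not\equiv0$, the set $E$ in~\eqref{loc} can be chosen to meet $\{P>0\}$ in positive measure. This is a contradiction.
\end{proof}

\subsection{Closure of the equilibrium states and other cost functionals}\label{secstates}

In this subsection $D$ is \emph{bounded, Lipschitz and simply connected}. Let $\mathcal X:=\mathcal C^\infty(\overline D,\R^d)$. Its dual $\mathcal X'$ is the space of vector distributions supported in $\overline D$, endowed with the weak-$*$ topology. For $(\rho,w)\in\Theta\times\mathcal X'$ we define the \emph{fluid energy}
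\begin{equation}\label{defF}
\F(\rho,w):=\sup\Big\{2\langle w,\nabla p\rangle-\beta\int_D\rho\,p^2\ \Big|\ p\in\mathcal C^\infty(\overline D),\ p\ge0\Big\}.
\end{equation}
It is nonnegative, convex and lower semi-continuous.

\begin{myLem}\label{repr}
One has $\F(\rho,w)<\infty$ if and only if $-\dv w$ is a finite measure on $\overline D$ whose positive part is $\varpi\rho\,dx$ for some $\varpi\in\LL^2(\rho\,dx)$. In that case $\F(\rho,w)=\beta^{-1}\int_D\varpi^2\rho$.
\end{myLem}
\begin{proof}
Let $\F:=\F(\rho,w)$ be finite. Optimizing over positive multiples of $p$ gives
\[
\langle-\dv w,p\rangle\le\sqrt{\beta\F}\,\|p\|_{\LL^2(\rho\,dx)},\qquad\forall p\ge0 .
\]
Since $\langle\dv w,1\rangle=0$, applying this to $\|p\|_\infty\pm p$ shows that $\dv w$ is a finite measure. Taking the supremum over test functions between $0$ and $p$, we see that the positive part of $-\dv w$ obeys the same bound. The Riesz theorem then provides $\varpi$, with $\int\varpi^2\rho\le\beta\F$. Conversely, $-\dv w\le\varpi\rho\,dx$ implies $\F\le\beta^{-1}\int\varpi^2\rho$.
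\end{proof}

The next theorem says that any $w$ of finite fluid energy can be made the only mode of deformation of a container, with any stiffness above that energy.

\begin{myTheorem}[Containers with a prescribed mode]\label{mode}
Let $(\rho,w)\in\Theta\times\mathcal X'$, let $\F(\rho,w)<k_0<\infty$, and let $\mathcal G$ be a finite-dimensional subspace of $\mathcal X$. There are $\Omega_n\in\U$ such that $\one_{\Omega_n}\to\rho$ weakly-$*$ and
\[
\N_{\Omega_n}(g)\longrightarrow\frac{\langle w,g\rangle_+}{\sqrt{k_0}},\qquad\forall g\in\mathcal G .
\]
\end{myTheorem}

\begin{proof}
Adding a positive constant to the function $\varpi$ of Lemma~\ref{repr}, we can write
\[
-\dv w=\varpi\rho\,dx-\mu_0,\qquad\varpi>0,\qquad\int_D\varpi^2\rho=\beta k_0,
\]
where $\mu_0$ is a nonnegative measure on $\overline D$ of mass $\int_D\varpi\rho$.

Let $\mathcal G_0\subset\mathcal G$ be the subspace of curl-free fields, and let $\mathcal G_1$ be a complement. By the assumptions on $D$, the elements of $\mathcal G_0$ are gradients of functions of $\mathcal C^\infty(\overline D)$. Point values of components of the curl span the dual of $\mathcal G_1$. We select a basis among them, and after a small perturbation its points are distinct. By Stokes' formula there are arbitrarily small disjoint closed flat discs $B_j\subset D$, $1\le j\le\dim\mathcal G_1$, whose boundary circulations form a basis of the dual of $\mathcal G_1$. These circulations vanish on $\mathcal G_0$.

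\smallskip\noindent\emph{Matching $w$ on $\mathcal G_0$.} Fix $\eta$. For small $h$, choose such discs, and finitely many disjoint closed cubes $Q_i\subset D$ of side at most $h$ which avoid the discs and cover $D$ up to measure $h$. Discard the cubes in which $\rho=0$ a.e., and set
\[
m_i:=(1-\eta)\int_{Q_i}\rho,\qquad q_i:=\int_{Q_i}\varpi\rho .
\]
The averages of $\varpi$ over the cubes, for the measure $\rho\,dx$, converge to $\varpi$ in $\LL^2(\rho\,dx)$. Hence, as $h\to0$,
\[
\sum_i\frac{q_i^2}{\beta m_i}\to\frac{k_0}{1-\eta},\qquad\sum_iq_i\delta_{b_i}\rightharpoonup\varpi\rho\,dx,\qquad\max_iq_i\to0 .
\]
The complement of the cubes and discs becomes dense in $\overline D$. So we can place distinct sources $a_i$ in it such that $\sum_iq_i\delta_{a_i}\rightharpoonup\mu_0$. Whatever the arcs, for $\nabla p\in\mathcal G_0$ we then have
\[
\sum_iq_i\int_{\gamma_i}\nabla p\cdot dx=\sum_iq_i\big(p(b_i)-p(a_i)\big)\longrightarrow\langle w,\nabla p\rangle .
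\]

\smallskip\noindent\emph{Matching $w$ on $\mathcal G_1$.} Keep $h$ fixed. For each disc add one auxiliary cube, with a volume small enough for Definition~\ref{circuit} and a source on $\partial B_j$. Draw all the arcs by Lemma~\ref{wiring}. Orienting the circles suitably, we find $c_j\ge0$ such that
\[
\sum_iq_i\int_{\gamma_i}g\cdot dx+\sum_jc_j\oint_{\partial B_j}g\cdot dx=\langle w,g\rangle,\qquad\forall g\in\mathcal G_1,
\]
where the first sum runs over the original cubes. Give each auxiliary arc a flux $q'$. Extend it backwards by a spiral inside $B_j$ that makes $\lfloor c_j/q'\rfloor$ turns arbitrarily close to $\partial B_j$. As $q'\to0$, the auxiliary arcs contribute $\sum_jc_j\oint_{\partial B_j}g\cdot dx+o(1)$ to $\ell(g)$, and $o(1)$ to $k$.

\smallskip
We have obtained $(\eta,h)$-circuits such that $\ell\to w$ on $\mathcal G$ and $k\to k_0/(1-\eta)$ as $h\to0$. Apply Proposition~\ref{machine}(a),(c) and Lemma~\ref{complete}, then let $h\to0$, and finally let $\eta\to0$. A diagonal sequence satisfies $\one_{\Omega_n}\to\rho$ and gives the stated limit on a countable dense subset of $\mathcal G$. Since the $\N_{\Omega_n}$ are finite convex functions, the limit holds on all of $\mathcal G$.
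\end{proof}

\begin{myTheorem}[Closure of the equilibrium states]\label{closure}
Let $D$ be bounded, Lipschitz and simply connected, and let $f\in\mathcal X\setminus\{0\}$. The closure of $\{(\one_\Omega,\one_\Omega u_\Omega)\mid\Omega\in\U\}$ in $\Theta\times\mathcal X'$ is the convex set
\[
\mathcal R:=\{(\rho,w)\in\Theta\times\mathcal X'\mid\F(\rho,w)\le\langle w,f\rangle\}.
\]
\end{myTheorem}

\begin{proof}
The set $\mathcal R$ is closed and convex. By Lemma~\ref{hydro},
\begin{equation}\label{Fv}
\F(\one_\Omega,\one_\Omega v)\le\|v\|_\Omega^2,\qquad\forall v\in\K(\Omega).
\end{equation}
Since $\|u_\Omega\|_\Omega^2=\int_\Omega f\cdot u_\Omega$, the set $\mathcal R$ contains the closure.

The inequality defining $\mathcal R$ is strict at $(m/|D|,\,s\chi f)$ if $0\le\chi\in\mathcal C_c^\infty(D)$, $\chi f\ne0$ and $s>0$ is small. Indeed, its left-hand side is then $O(s^2)$. By convexity it suffices to approximate the pairs such that $\F(\rho,w)<k_0:=\langle w,f\rangle$.

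Let $\mathcal G\subset\mathcal X$ be any finite-dimensional subspace containing $f$, and let $\Omega_n$ be given by Theorem~\ref{mode}. For $g\in\mathcal G$ and $s\in\R$, testing~\eqref{NJ} with $u_{\Omega_n}$ gives
\[
s\int_{\Omega_n}g\cdot u_{\Omega_n}\le\frac12\N_{\Omega_n}(f+sg)^2-\frac12\N_{\Omega_n}(f)^2\longrightarrow\frac{(k_0+s\langle w,g\rangle)_+^2-k_0^2}{2k_0}.
\]
Divide by $s$ and let $s\to0$ from both sides. This gives $\int_{\Omega_n}g\cdot u_{\Omega_n}\to\langle w,g\rangle$ for all $g\in\mathcal G$. Hence every neighborhood of $(\rho,w)$ contains an equilibrium pair.
\end{proof}

\begin{myCor}[Other cost functionals]\label{costs}
Consider the framework of Theorem~\ref{closure}.
\begin{enumerate}
\item For finitely many $\varphi_i\in\LL^1(D)$ and $g_j\in\mathcal X$, and any continuous function $\Phi$,
\[
\inf_{\Omega\in\U}\Phi\Big(\Big(\int_\Omega\varphi_i\Big)_i,\Big(\int_\Omega g_j\cdot u_\Omega\Big)_j\Big)=\inf_{(\rho,w)\in\mathcal R}\Phi\Big(\Big(\int_D\rho\varphi_i\Big)_i,\big(\langle w,g_j\rangle\big)_j\Big).
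\]
\item For $g\in\mathcal X$, set $\mathcal M(g):=\beta\sup_{\rho\in\Theta}\int_D\rho\,p^2$ if $g=\nabla p$ with $\min_{\overline D}p=0$, and $\mathcal M(g):=+\infty$ if $g$ is not a gradient. Then, for all $g\in\mathcal X\setminus\{0\}$,
\[
\sup_{\Omega\in\U}\int_\Omega g\cdot u_\Omega=\inf_{t>0}\frac{\mathcal M(g+tf)}{4t}.
\]
\end{enumerate}
\end{myCor}
\begin{proof}
The first item follows directly from Theorem~\ref{closure}. For $t>0$, the supremum of $\langle w,g+tf\rangle-t\F(\rho,w)$ over $\{\F<\infty\}$ equals $\mathcal M(g+tf)/(4t)$. Indeed, the upper bound follows from~\eqref{defF}, and the lower bound from~\eqref{Fv} and Theorem~\ref{energy}. For $t=0$ this supremum is infinite, since $g\ne0$. The convex constraint defining $\mathcal R$ has a strictly feasible point, so the second item follows by Lagrange duality.
\end{proof}

\section{Examples and a case of existence}\label{examples}

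\subsection{Two examples}

\paragraph{A tank under gravity.}
Let $D=\Omega_{\rm ref}=(0,1)^{d-1}\times(0,H)$, let $\Gamma_{\rm D}$ be the bottom face, and let $f=-\be_d$ in $D$. Take an isotropic material with $\lambda\ge0$. Then $P=H-x_d$, the best density is the characteristic function of the block $\Omega_0=(0,1)^{d-1}\times(0,m)$, and
\[
\inf_\U\J=-\frac{H^3-(H-m)^3}{6(\lambda+2\mu/d)}.
\]
The block itself is in uniaxial strain, and $\J(\Omega_0)=-m^3/(6(\lambda+2\mu))$. Minimizing sequences converge to $\Omega_0$ in $\LL^1$, but their energy is lower for two reasons. The modulus $\lambda+2\mu$ is replaced by the bulk modulus, and channels of vanishing volume transmit the pressure of a column of the full height $H$.

\paragraph{The numerical example of~\cite{JDC}.}
There the material is isotropic, $\Gamma_{\rm D}$ consists of two arcs of the unit circle, and $f=\frac12e^{x_1^2}\chi(x)\be_1$, where $\chi$ is a cutoff equal to $1$ in a large ball. This force is not a gradient in $\R^2\setminus\Gamma_{\rm D}$, so the infimum of the problem posed in~\cite{JDC} is $-\infty$. In a design region contained in the ball, $f$ is a gradient and Theorem~\ref{energy} gives a finite infimum. In both cases no shape is a local minimizer in $\LL^1$. This does not exclude local optimality under smooth deformations, which is what a shape gradient method explores.

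\subsection{Existence under a uniform cone condition}

Geometric compactness restores existence, by the classical method of Chenais~\cite{CHE}. We include the argument for comparison with Corollary~\ref{nonex}.

\begin{myProp}
Let $D$ be bounded, and let $\U_\eps$ be the set of shapes of $\U$ with the $\eps$-cone property~\cite[Section~2.4]{HP}. If $\U_\eps\ne\emptyset$, then $\J$ attains its minimum on $\U_\eps$.
\end{myProp}
\begin{proof}
By Proposition~\ref{cone}, some minimizing sequence $\Omega_n$ converges to a set $\Omega\in\U_\eps$. The limit is connected because it is Lipschitz and has a connected closure.

Suppose that fields $v_n\in\K(\Omega_n)$ have extensions converging weakly to $v$ in $\HH^1(\R^d,\R^d)$. Then $v=0$ on $\Gamma_{\rm D}$, by continuity of the trace on $\partial\Omega_{\rm ref}$. The inequalities $\int_{\Omega_n}\dv(pv_n)\le0$, for smooth $p\ge0$, pass to the limit. Hence $v\in\K(\Omega)$. Moreover $\|v\|_\Omega\le\liminf_n\|v_n\|_{\Omega_n}$.

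Assume that $\|u_{\Omega_n}\|_{\HH^1(\Omega_n)}\to\infty$ along a subsequence. The strains of the normalized fields then tend to zero, so their weak limit is a rigid motion in $\Omega$ vanishing on $\Gamma_{\rm D}$, that is zero. This contradicts the uniform Korn inequality. So the previous paragraph applies to a subsequence of $u_{\Omega_n}$, and it gives $\J(\Omega)\le\lim_n\J(\Omega_n)$.
\end{proof}

\appendix
\section{Reminders}\label{app}

\begin{myProp}\label{facts}
The following facts are classical.
\begin{enumerate}
\item[(1)] (Korn's inequality, see~\cite{NIT}.) In a bounded Lipschitz open set, $\|v\|_{\HH^1}\le C(\|\e(v)\|_{\LL^2}+\|v\|_{\LL^2})$.
\item[(2)] (Sets of zero capacity, see~\cite{EG}.) Let $\Sigma$ be a finite union of points or, if $d=3$, of points and segments. There are Lipschitz functions $\chi_j:\R^d\to[0,1]$, each vanishing near $\Sigma$, such that $1-\chi_j\to0$ in $\HH^1(\R^d)$.
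\item[(3)] (Alexander duality, see~\cite{HAT}.) Let $K$ be a finite cell complex embedded in a connected open set $D\subset\R^d$, $d\ge2$. If the components of $K$ are contractible, then $D\setminus K$ is connected.
\item[(4)] (Luzin--Privalov theorem, see~\cite{POM}.) A holomorphic function in a connected Lipschitz planar domain vanishes identically if its nontangential limits vanish on a boundary set of positive length. For a holomorphic function of class $\HH^1$, these limits coincide a.e.\ with the trace.
\item[(5)] (Conformal Killing fields.) If $\e(z)=\frac13(\dv z)\mathrm I$ in a connected open subset of $\R^3$, then
\[
z(x)=a+Ex+\alpha x+2(b\cdot x)x-|x|^2b,
\]
with $a,b\in\R^3$, $\alpha\in\R$ and $E$ skew-symmetric.
\end{enumerate}
\end{myProp}

\begin{myProp}[See~\cite{CHE,HP,NIT}]\label{cone}
Let $D$ be a bounded open set and $\eps>0$. Every sequence of open subsets of $D$ with the $\eps$-cone property has a subsequence converging to such a set. The characteristic functions converge in $\LL^1$, and the closures and boundaries converge in the Hausdorff distance. These sets are Lipschitz, they have uniformly bounded $\HH^1$ extension operators, and their Korn constants are uniformly bounded.
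\end{myProp}

\end{document}
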